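# Conditions for uniform convergence of the conditional gradient method, and its exact rate, in time-lag optimal control

Claude

*Autonomous unpublished manuscript*

#### Abstract

Wong and Teo proved that every $L_\infty$ accumulation point of their conditional gradient algorithm for nonlinear time-lag control problems is stationary. We study when such points exist and how fast they are approached. Under the original assumptions, the pointwise stationarity residual tends to zero almost everywhere along the whole sequence. Suppose next that the Hamiltonian is strongly concave in the control and that an explicit resonance with bang-bang controls is absent. Then the iterates are relatively compact in $L_\infty$ if the control is scalar, and they converge in $L_\infty$ if there are only countably many stationary controls. Under the same two hypotheses, with a polyhedral control region, $C^2$ data and a strong second-order condition at one $L_2$ accumulation point, the uniform error after $i$ Armijo steps has exact order $1/i$, unless the iterates eventually lie in the optimal face. Examples show that neither the resonance exception nor the face exception can be removed. The steps $2/(i+2)$ give $O(1/i)$ without either exception. The main tool is a perceptron boundedness theorem in function space.

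## 1. Introduction

Conditional gradient methods for problems with a bounded constraint set have been studied in [7], [8], [12]–[14], [18], [19], among many other places. Wong and Teo [18] applied the method, with Armijo steps, to nonlinear systems with delays in the state and the control. Their main result, [18, Theorem 4.2], is of the type introduced by Mayne and Polak [15]: if the computed controls have an $L_\infty$ accumulation point, that point satisfies a necessary condition for optimality. The admissible set is not compact in $L_\infty$, so the statement may be empty. It also gives no rate.

One remedy is to weaken the topology and admit relaxed controls; see [17], and [16] for delay systems. Another is to estimate a scalar gap. For nonconvex costs the smallest of the first $i$ gaps is $O(i^{-1/2})$ [13], and stationarity of accumulation points is now known under very weak smoothness [19]. Neither approach yields uniform convergence of controls. Even in finite dimensions the iterates need not converge [3].

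For convex costs the error in the cost is $O(1/i)$ [14], [7], [12], and this is essentially sharp [4]. Quadratic growth turns it into a control error $O(i^{-1/2})$ in $L_2$. Faster rates are proved in [7] and [12] under growth conditions on the linearized problem. For the present algorithm, these conditions force the optimal control to take its values at extreme points.

The work closest to ours is that of Harks [10], [11]. For monotone variational inequalities on a finite-dimensional polytope, with coercivity on the optimal face and prescribed steps such as $2/(i+2)$, he obtains the distance bound $O(1/i)$. He identifies the face, rescales the error, applies a version of the perceptron boundedness theorem [2], [1], and absorbs the Taylor remainder. We use the same outline. However, his constant depends on the ambient space and on the finite vertex set, whereas a set of controls has a continuum of extreme points. Its optimal face need not be identified after finitely many iterations, and Armijo steps are not known in advance.

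We strengthen [18, Theorem 4.2] in three stages. The cost functional is never assumed convex.

1. With no additional hypothesis, the residual in the pointwise necessary condition tends to zero almost everywhere (Theorem 4.1). This contains the theorem of [18].
2. Let the Hamiltonian be strongly concave in the control, and let the run be non-resonant (Definition 4.1). Then $L_\infty$ accumulation points exist if the control is scalar, or if the Hamiltonian is quadratic in the control with a leading part depending only on time. The whole sequence converges in $L_\infty$ if there are only countably many stationary controls (Theorem 4.2).
3. Keep strong concavity and non-resonance. Let the control region be a polytope, let the data be $C^2$, and let a strong second-order condition hold at an $L_2$ accumulation point $u^*$. Then $\|u^i-u^*\|_\infty$ eventually lies between two positive multiples of $1/i$, unless the iterates eventually belong to the optimal face. For the steps $2/(i+2)$, the bound $O(1/i)$ holds without the resonance and face exceptions (Theorem 5.1).

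The third result is the main one. Compared with the $L_2$ estimate above, it improves both the norm and the exponent. It needs no strict complementarity and no assumption on the number or regularity of junction times. Its new ingredient is Lemma 5.1, a perceptron boundedness theorem on an arbitrary finite measure space which also allows large steps that dissipate energy. Section 6 shows that both exceptions for the Armijo rule are real, and then treats the example of [18].

## 2. Statement of the problem, definitions and assumptions

Let $0=h_0<h_1<\dots<h_s<T$. As in [18], the system is

$$\dot x(t)=\sum_{j=0}^s f^j\big(t-h_j,x(t-h_j),u(t-h_j)\big),\qquad 0<t\le T,\qquad x(0)=x_0,$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^r$. On $[-h_s,0)$, both $x$ and $u$ are prescribed piecewise continuous functions.

The control region $U\subset\mathbb R^r$ is compact and convex, with diameter $D$. We take it to have interior points; otherwise one works in its affine hull. Let $\mathcal U$ be the set of measurable $u:[0,T]\to U$, and let $x(u)$ be the corresponding state. Problem (P) is to minimize over $\mathcal U$ the cost

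$$J(u)=g(x(u)(T))+\int_0^T\sum_{j=0}^s f_0^j\big(t-h_j,x(u)(t-h_j),u(t-h_j)\big)\,dt .$$

The following assumptions of [18] are in force throughout.

**(A1)** The functions $f^j(t,x,v)$ and $f_0^j(t,x,v)$ are piecewise continuous in $t$ and differentiable in $(x,v)$. Their first derivatives are bounded and Lipschitz in $(x,v)$, uniformly in $t$.

**(A2)** The gradient of $g$ is bounded and Lipschitz.

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $(\cdot,\cdot)$ for that of $L_2$, and $\|\cdot\|_p$ for the $L_p$ norm. The letters $c,C$ denote positive constants which may change from line to line. The notation $a_i\asymp b_i$ means that $cb_i\le a_i\le Cb_i$ for all large $i$.

With $\Psi(t)=(\psi(t+h_j))_j$, the Hamiltonian is

$$H(t,x,v,\Psi(t))=\sum_{j:\ t+h_j\le T}\big[\langle\psi(t+h_j),f^j(t,x,v)\rangle-f_0^j(t,x,v)\big].$$

The adjoint $\psi(u)$ solves $\dot\psi(t)=-H_x(t,x(u)(t),u(t),\Psi(t))$ with $\psi(T)=-\nabla g(x(u)(T))$. Put $y(u)=(x(u),\psi(u))$ and

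$$\ell_u(t,v)=-H(t,x(u)(t),v,\Psi(u)(t)),\qquad G(u)(t)=\nabla\ell_u(t,u(t)),$$

where $\nabla$ acts on $v$. The pointwise residual and the gap are

$$\theta(u)(t)=\max_{v\in U}\langle G(u)(t),u(t)-v\rangle\ge0,\qquad \Theta(u)=\int_0^T\theta(u)(t)\,dt .$$

A control is *stationary* if $\Theta(u)=0$. This is the necessary condition of [18]. A control is *bang-bang* if almost all its values lie in the closure of the set of extreme points of $U$.

Two further assumptions are used only where stated.

**(A3)** There is $\kappa>0$ such that $\langle\nabla\ell_u(t,v)-\nabla\ell_u(t,v'),v-v'\rangle\ge\kappa|v-v'|^2$ for all $u\in\mathcal U$, $t\in[0,T]$ and $v,v'\in U$.

**(A4)** The functions $f^j,f_0^j,g$ are twice differentiable in $(x,v)$. On bounded sets their second derivatives have a modulus of continuity in $(x,v)$ independent of $t$.

For example, (A3) holds if the $f^j$ are affine in $v$, the $f_0^j$ are convex in $v\in U$, and $f_0^0$ is uniformly strongly convex in $v\in U$. No convexity in $x$ is involved.

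## 3. The gradient of the cost functional

By [18, Theorem 3.1], $J$ is Fréchet differentiable on $L_\infty$, with $J'(u)w=(G(u),w)$. We need two routine refinements, which are proved in the Appendix.

**Lemma 3.1.** *(i) The functions $y(u)$, $u\in\mathcal U$, are uniformly bounded and uniformly Lipschitz on $[0,T]$, and $\|y(u)-y(w)\|_\infty\le C\|u-w\|_1$ for $u,w\in\mathcal U$.*

*(ii) For $u,w\in\mathcal U$ and $v,v'\in U$, we have $|\nabla\ell_u(t,v)|\le C$ and*

$$|\nabla\ell_u(t,v)-\nabla\ell_w(t,v')|\le C\big(|v-v'|+\|y(u)-y(w)\|_\infty\big).$$

*(iii) For each $\varepsilon>0$ there is a finite measurable partition of $[0,T]$ such that $|\nabla\ell_u(t,v)-\nabla\ell_u(t',v)|\le\varepsilon$ for all $u\in\mathcal U$, all $v\in U$ and all $t,t'$ in the same cell.*

It follows that, for $u,w\in\mathcal U$,

$$|J(w)-J(u)-(G(u),w-u)|\le C\|w-u\|_\infty^2,\tag{1}$$

$$|\theta(u)(t)-\theta(w)(t)|\le C\big(|u(t)-w(t)|+\|u-w\|_1\big).\tag{2}$$

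**Lemma 3.2.** *Assume (A4). Let $u^*\in\mathcal U$ and $R(t)=\nabla^2\ell_{u^*}(t,u^*(t))$. There is a self-adjoint operator $A=R+K$ on $L_2$ such that $\|Kw\|_\infty\le C\|w\|_1$ and*

$$\|G(u^*+w)-G(u^*)-Aw\|_\infty=o(\|w\|_\infty)\qquad\text{as }\|w\|_\infty\to0.$$

*If (A3) also holds, then $R(t)\ge\kappa I$.*

## 4. The conditional gradient algorithm and its accumulation points

The algorithm of [18] can be written as follows.

**Step 1.** Fix $\alpha,\beta\in(0,1)$ and $u^0\in\mathcal U$. Set $i=0$.

**Step 2.** Compute $x(u^i)$, $\psi(u^i)$ and $G(u^i)$. Stop if $\Theta(u^i)=0$.

**Step 3.** Choose $\bar u^i\in\mathcal U$ such that, for almost every $t$, $\bar u^i(t)$ is an extreme point of $U$ minimizing $\langle G(u^i)(t),\cdot\rangle$ over $U$.

**Step 4 (Armijo rule).** Let $\sigma_i$ be the largest of $1,\beta,\beta^2,\dots$ for which

$$J\big(u^i+\sigma_i(\bar u^i-u^i)\big)\le J(u^i)-\alpha\sigma_i\Theta(u^i).\tag{3}$$

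**Step 5.** Put $u^{i+1}=u^i+\sigma_i(\bar u^i-u^i)$, increase $i$ by one, and return to Step 2.

We also consider the *open-loop rule*, in which Step 4 is replaced by $\sigma_i=2/(i+2)$; compare [8]. We assume that the algorithm never stops, since otherwise it ends at a stationary control. Write $\theta_i=\theta(u^i)$ and $\Theta_i=\Theta(u^i)$, and let $\Omega$ be the set of $L_2$ accumulation points of $\{u^i\}$.

**Remark 4.1.** Ties in Step 3 are unrestricted in [18]. An extreme minimizer can always be selected measurably, for example the lexicographically least one. Theorem 4.1 does not use this convention.

**Theorem 4.1.** *Under either rule, $J(u^i)$ converges to a limit $J_\infty$, and $\theta_i(t)\to0$ for almost every $t$. Every member of $\Omega$ is stationary and has cost $J_\infty$. Under the Armijo rule,*

$$\int_0^T\sup_{j\ge i}\theta_j(t)^2\,dt\le C\,(J(u^i)-J_\infty).\tag{4}$$

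**Proof.** By (1), a trial step $\sigma$ changes the cost by $-\sigma\Theta_i+O(\sigma^2)$. So (3) holds for all $\sigma\le\min\{1,c\Theta_i\}$. Since $\Theta$ is bounded, the Armijo steps satisfy

$$\sigma_i\ge c\,\Theta_i.\tag{5}$$

The open-loop steps satisfy $\sum\sigma_i=\infty$ and $\sum\sigma_i^2<\infty$. As $J$ is bounded on $\mathcal U$, in both cases $J(u^i)$ converges, $\sum\sigma_i\Theta_i<\infty$ and $\liminf\Theta_i=0$. By monotone convergence and Fatou's lemma, almost every $t$ satisfies $\sum\sigma_i\theta_i(t)<\infty$ and $\liminf\theta_i(t)=0$.

By (2),

$$\theta_k(t)^2-\theta_{k+1}(t)^2\le2\theta_k(t)\big(\theta_k(t)-\theta_{k+1}(t)\big)\le C\sigma_k\theta_k(t).$$

Sum from $k=j$ to $l-1$, and let $l\to\infty$ along indices for which $\theta_l(t)\to0$. This gives

$$\theta_j(t)^2\le C\sum_{k\ge j}\sigma_k\theta_k(t).$$

Almost everywhere convergence follows. Integration and (3) give (4). Finally, $\Theta_i\to0$ by bounded convergence, and $\Theta$ and $J$ are $L_2$ continuous on $\mathcal U$. ∎

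A step that is small in $L_2$ may still move the control a long way on a small set. The next definition isolates the situation in which this can persist.

**Definition 4.1.** A run is *resonant* if it uses the Armijo rule and there are $u',u''\in\Omega$, possibly equal, and an integer $l\ge0$ such that $u'+\beta^{-l}(u''-u')$ is bang-bang. In particular, open-loop runs are non-resonant.

**Remark 4.2.** Suppose that no stationary control is bang-bang. By Theorem 4.1, every run is then non-resonant if distinct stationary controls have distinct costs.

The same is true for all but countably many $\beta$ if $U$ is a polytope and there are only countably many stationary controls. Indeed, for $u'\ne u''$, at most one $\lambda>0$ makes $u'+\lambda(u''-u')$ vertex-valued.

**Theorem 4.2.** *Assume (A3). Then $\{u^i\}$ is relatively compact in $L_2$, and every member of $\Omega$ maximizes its Hamiltonian over $U$ almost everywhere. If the run is non-resonant, then $\sigma_i\to0$, $\Omega$ is connected in $L_2$, and the following hold.*

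*(i) If $\Omega$ is at most countable, the whole sequence converges in $L_\infty$.*

*(ii) Suppose that $r=1$, or that $\ell_u(t,v)-\frac12\langle R_0(t)v,v\rangle$ is affine in $v\in U$ for a symmetric matrix $R_0(t)$ independent of $u$. Then $\{u^i\}$ is relatively compact in $L_\infty$, and $\Omega$ is its set of $L_\infty$ accumulation points.*

**Proof.** For $u,w\in\mathcal U$ we have $\langle G(u)-G(w),u-w\rangle\le\theta(u)+\theta(w)$ pointwise. Hence (A3) and Lemma 3.1 give

$$\kappa|u(t)-w(t)|^2\le\theta(u)(t)+\theta(w)(t)+C\|y(u)-y(w)\|_\infty|u(t)-w(t)|.\tag{6}$$

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $y(u^i)$ converges uniformly. By (6) and Theorem 4.1, the corresponding controls are Cauchy in $L_2$. (This use of compactness of states and adjoints is familiar; compare [5].) Stationarity implies the maximum condition because $\ell_u(t,\cdot)$ is convex on $U$.

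Suppose that $\sigma_i\not\to0$. Then the Armijo rule is in use, and along a subsequence $\sigma_i=\beta^l$ is constant, $u^i\to u'$ and $u^{i+1}\to u''$ in $L_2$. Thus $\bar u^i\to u'+\beta^{-l}(u''-u')$, and this limit is bang-bang. So in a non-resonant run $\sigma_i\to0$. The set $\Omega$ is then connected, being the limit set of a relatively compact sequence whose increments tend to zero.

If $\sum\sigma_i<\infty$, the sequence is Cauchy in $L_\infty$ and we are done. Assume that $\sum\sigma_i=\infty$. For nonnegative sequences we then have the elementary implication

$$a_{i+1}\le(1-\sigma_i)a_i+\sigma_ib_i\ \text{ for all }i\quad\Longrightarrow\quad\limsup a_i\le\limsup b_i.\tag{7}$$

(i) A nonempty countable connected metric space is a point, so $\Omega=\{u^*\}$ and $u^i\to u^*$ in $L_2$. Put

$$q_i(t)=\ell_{u^*}(t,u^i(t))-\ell_{u^*}(t,u^*(t))\ge\tfrac\kappa2|u^i(t)-u^*(t)|^2.$$

The vector $\nabla\ell_{u^*}(t,u^i(t))$ differs from $G(u^i)(t)$ by at most $C\|u^i-u^*\|_1$. Step 3 and convexity therefore give

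$$\langle\nabla\ell_{u^*}(t,u^i(t)),\bar u^i(t)-u^i(t)\rangle\le-q_i(t)+C\|u^i-u^*\|_1 .$$

Consequently $q_{i+1}\le(1-\sigma_i)q_i+C\sigma_i(\|u^i-u^*\|_1+\sigma_i)$ almost everywhere. By (7), $\|q_i\|_\infty\to0$.

(ii) Take $R_0=1$ if $r=1$. In both cases $cI\le R_0(t)\le CI$, and

$$\nabla\ell_u(t,v)-\nabla\ell_u(t,v')=\lambda R_0(t)(v-v')$$

with a scalar $\lambda=\lambda(u,t,v,v')\ge c$.

Discard the null set on which Step 3 fails for some $i$. Fix $\varepsilon>0$, and let $t,t'$ lie in one cell of the partition in Lemma 3.1(iii). Put $p_i=u^i(t)-u^i(t')$ and $\bar p_i=\bar u^i(t)-\bar u^i(t')$. Step 3, applied at $t$ and at $t'$, gives

$$\langle G(u^i)(t)-G(u^i)(t'),\bar p_i\rangle\le0 .$$

The first vector here is within $\varepsilon$ of $\lambda R_0(t)p_i$, so $\langle R_0(t)p_i,\bar p_i\rangle\le C\varepsilon$. Since $p_{i+1}=(1-\sigma_i)p_i+\sigma_i\bar p_i$,

$$\langle R_0(t)p_{i+1},p_{i+1}\rangle\le(1-\sigma_i)\langle R_0(t)p_i,p_i\rangle+C\sigma_i(\varepsilon+\sigma_i).$$

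Take the supremum over such pairs and apply (7). For large $i$, the control $u^i$ is uniformly within $C\sqrt\varepsilon$ of a $U$-valued function that is constant on each cell. These functions form a compact set. As $\varepsilon$ is arbitrary, $\{u^i\}$ is totally bounded in $L_\infty$. Its $L_\infty$ and $L_2$ accumulation points therefore coincide. ∎

## 5. The rate of uniform convergence

We first prove the boundedness theorem. For a one-point space and $b_i\le B$, it is a form of the classical result of [2]; see also [1], [10].

**Lemma 5.1.** *Let $(X,\nu)$ be a finite measure space and let $\mathcal D\subset\mathbb R^r$ be finite. Let $A$ be a self-adjoint operator on $L_2(X;\mathbb R^r)$ and put $Q(w)=(Aw,w)$. Suppose that, for some $\kappa,\Lambda>0$ and all $w$,*

$$Q(w)\ge\kappa\|w\|_2^2,\qquad |(Aw)(t)|\le\Lambda\big(|w(t)|+\|w\|_2\big)\quad\text{a.e.}$$

*Let $B,c_0>0$, $z^0,\dots,z^N\in L_2$ and $b_0,\dots,b_{N-1}\ge0$. Suppose that, for each $i<N$:*

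*(a) for almost every $t$, $z^{i+1}(t)-z^i(t)$ is a nonnegative combination of vectors $a\in\mathcal D$ satisfying $\langle(Az^{i+1})(t),a\rangle\le b_i$;*

*(b) either $b_i\le B$, or $Q(z^{i+1})\le Q(z^i)-c_0b_i^2$.*

*Then $Q(z^i)\le Q(z^0)+CB^2$ for all $i\le N$, where $C$ depends only on $\kappa,\Lambda,c_0,\mathcal D$ and $\nu(X)$.*

**Proof.** We may assume that $\mathcal D$ contains a nonzero vector. Let $\mathcal L$ be the finite family of subspaces spanned by subsets of $\mathcal D$, including $\{0\}$. Let $a_+=\max_{a\in\mathcal D}|a|$. Let $a_->0$ be the least distance from a vector of $\mathcal D$ to a member of $\mathcal L$ not containing it. Put $k_0=\max\{1,c_0^{-1/2}\}$ and $\omega_0=0$, and define recursively

$$P_l=k_0+a_+\Lambda\kappa^{-1/2}\big(1+\sqrt{1+\omega_l}\big),\qquad \omega_{l+1}=\omega_l+2+\frac{P_l^2}{\kappa a_-^2}.$$

A *field* is a measurable map $L:X\to\mathcal L$. We write $p\in L$ if $p\in L_2$ and $p(t)\in L(t)$ almost everywhere; such $p$ form a closed subspace. Define

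$$q(z,L)=\min_{p\in L}Q(z-p),\qquad \Phi(L)=B^2\exp\int_X\omega_{\dim L(t)}\,d\nu,$$

$$W(z,L)=q(z,L)+\Phi(L),\qquad V(z)=\sup_LW(z,L).$$

Then

$$Q(z)+B^2\le V(z)\le Q(z)+B^2e^{\omega_r\nu(X)}.\tag{8}$$

It therefore suffices to prove that $V(z^{i+1})\le V(z^i)$.

*Choice of a field.* Write $z=z^{i+1}$ and fix $0<\varepsilon\le B^2$. Modulo null sets, the fields form a complete metric space with distance $\nu\{L\ne L'\}$. The function $W(z,\cdot)$ is bounded and upper semicontinuous. Indeed, $\Phi$ is continuous, and if $p$ attains $q(z,L)$, then $q(z,L')\le Q(z-p1_{\{L'=L\}})$, which tends to $q(z,L)$ as $L'\to L$. Ekeland's variational principle [9] thus provides a field $L$ with

$$W(z,L)\ge V(z)-\varepsilon,\qquad W(z,L')\le W(z,L)+\varepsilon\nu\{L'\ne L\}\quad\text{for all }L'.\tag{9}$$

We shall show that $V(z^i)\ge W(z,L)$. Letting $\varepsilon\to0$ then finishes the proof.

Write $\Phi=\Phi(L)$, so that $\Phi\ge B^2\ge\varepsilon$. If $b_i>k_0\sqrt\Phi$, the second alternative in (b) holds, and

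$$V(z^i)\ge Q(z^i)\ge Q(z)+\Phi\ge W(z,L).$$

So assume that $b_i\le k_0\sqrt\Phi$.

Let $p$ attain $q(z,L)$, and put $\xi=A(z-p)$. Then $\xi(t)\perp L(t)$ almost everywhere, and $Q(z)=q(z,L)+Q(p)$. By (8) and (9), $W(z,L)\ge Q(z)$. Hence

$$\kappa\|p\|_2^2\le Q(p)\le\Phi.\tag{10}$$

*Two variations of the field.* Let $L'$ agree with $L$ outside a measurable set $S$, and let $p+w$ attain $q(z,L')$. Outside $S$ we have $w(t)\in L(t)$, so

$$q(z,L')-q(z,L)=Q(w)-2(\xi,w)\ge\int_S\big(\kappa|w|^2-2\langle\xi,w\rangle\big)\,d\nu .$$

Using $e^x\ge1+x$, (9) and $\varepsilon\le\Phi$, we obtain

$$\int_S\Big[\kappa|w|^2-2\langle\xi,w\rangle+\Phi\,(\omega_{\dim L'}-\omega_{\dim L}-1)\Big]d\nu\le0.\tag{11}$$

Write $l=\dim L(t)$. First take $L'=\{0\}$ on $S$. There $w=-p$ and $\langle\xi,w\rangle=0$. Since $S$ is arbitrary,

$$\kappa|p(t)|^2\le(1+\omega_l)\Phi\quad\text{a.e.}\tag{12}$$

Next fix $a\in\mathcal D$, let $S\subset\{t:a\notin L(t)\}$, and take $L'=L+\mathbb Ra$ on $S$. There $w(t)\in\tau a+L(t)$ for some real $\tau=\tau(t)$, and so

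$$\kappa|w|^2-2\langle\xi,w\rangle\ge\kappa a_-^2\tau^2-2\tau\langle\xi,a\rangle\ge-\frac{\langle\xi,a\rangle^2}{\kappa a_-^2}.$$

Since $S$ is again arbitrary, (11) gives

$$\langle\xi(t),a\rangle^2\ge\kappa a_-^2(\omega_{l+1}-\omega_l-1)\Phi>P_l^2\Phi\quad\text{a.e. on }\{a\notin L(t)\}.\tag{13}$$

*The sign of the increment.* Let $a$ be one of the vectors in (a) at the point $t$. By (10) and (12),

$$\langle\xi(t),a\rangle\le b_i+a_+\Lambda\big(|p(t)|+\|p\|_2\big)\le P_l\sqrt\Phi .$$

If $a\notin L(t)$, then (13) forces $\langle\xi(t),a\rangle<0$. If $a\in L(t)$, this product is zero. Thus $(\xi,z-z^i)\le0$. For every $p'\in L$, convexity of $Q$ and $(\xi,p-p')=0$ now yield

$$Q(z^i-p')\ge Q(z-p)+2(\xi,z^i-z)\ge q(z,L).$$

Hence $V(z^i)\ge W(z^i,L)\ge W(z,L)$, as required. ∎

**Lemma 5.2.** *In Lemma 5.1, suppose also that $z^0\in L_\infty$ and $A=R+K$, where $R$ is multiplication by symmetric matrices with $\kappa I\le R(t)\le\Lambda I$, and $\|Kw\|_\infty\le\Lambda\|w\|_2$. Then*

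$$\max_{i\le N}\|z^i\|_\infty\le C(\|z^0\|_\infty+B),$$

*with $C$ depending on the same quantities.*

**Proof.** Put $B_1=\|z^0\|_\infty+B$. Lemma 5.1 gives $Q(z^i)\le CB_1^2$. Hence $\|Kz^i\|_\infty\le CB_1$ and, by (b), $b_i\le CB_1$. For almost every $t$, the vectors in (a) therefore satisfy $\langle R(t)z^{i+1}(t),a\rangle\le CB_1$.

Apply Lemma 5.1 again, now to the sequence $z^i(t)$ on a one-point space of mass one, with the operator $R(t)$. It gives $|z^i(t)|\le CB_1$, with a constant independent of $t$. ∎

We return to (P). From now on, $U$ is a polytope with vertex set $\mathcal V$, and (A3) and (A4) hold. For a stationary control $u^*$, let $A$ be the operator of Lemma 3.2 and put

$$\mu=G(u^*),\qquad F(t)=\operatorname*{arg\,min}_{v\in U}\langle\mu(t),v\rangle,\qquad Z(t)=\operatorname{span}(F(t)-F(t)).$$

Then $u^*(t)\in F(t)$ almost everywhere. The *optimal face* is the set of $u\in\mathcal U$ with $u(t)\in F(t)$ almost everywhere, that is, with $(\mu,u-u^*)=0$. The strong second-order condition is:

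**(S)** There is $c>0$ such that $(Aw,w)\ge c\|w\|_2^2$ whenever $w\in L_2$ and $w(t)\in Z(t)$ almost everywhere.

The next lemma replaces finite identification of the face. It uses the standard device of setting aside the times at which a multiplier is small; compare [6].

**Lemma 5.3.** *Under (S), there are $\delta,\lambda>0$ and a measurable family of orthogonal projections $\Pi(t)$ with the following properties.*

*(i) The operator $\tilde A=A+\lambda\Pi$ satisfies $(\tilde Aw,w)\ge c\|w\|_2^2$ on all of $L_2$.*

*(ii) Suppose that $\|G(u)-\mu\|_\infty\le\delta/D$. Then, for almost every $t$, we have $\Pi(t)(v-v')=0$ for every minimizer $v$ of $\langle G(u)(t),\cdot\rangle$ over $U$ and every $v'\in F(t)$.*

**Proof.** Let $E$ be the set of $t$ such that $0<\langle\mu(t),v-u^*(t)\rangle\le\delta$ for some $v\in\mathcal V$. Since $\mathcal V$ is finite, its measure $|E|$ tends to zero with $\delta$. Let $\Pi(t)=0$ on $E$, and let $\Pi(t)$ project onto $Z(t)^\perp$ elsewhere.

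A minimizing vertex $v$ in (ii) satisfies

$$\langle\mu(t),v-u^*(t)\rangle\le\langle\mu(t)-G(u)(t),v-u^*(t)\rangle\le\delta.$$

For $t\notin E$ it therefore lies in $F(t)$. Taking convex combinations proves (ii).

For (i), write $w=w_1+w_2+w_3$ with $w_2=1_Ew$ and $w_3=\Pi w$. These parts are orthogonal, $w_1(t)\in Z(t)$, and $w_1=0$ on $E$. For $w'=w_1+w_2$, condition (S) and Lemma 3.2 give

$$(Aw',w')=(Aw_1,w_1)+(Rw_2,w_2)+(Kw_2,2w_1+w_2)\ge(c-C|E|^{1/2})\|w'\|_2^2.$$

Fix $\delta$ so that the last coefficient is positive. Then

$$(\tilde Aw,w)\ge c\|w'\|_2^2-C\|w'\|_2\|w_3\|_2+(\lambda-C)\|w_3\|_2^2,$$

and (i) follows for large $\lambda$. ∎

**Theorem 5.1.** *Let $U$ be a polytope and assume (A3) and (A4). Suppose that the run is non-resonant and that some $u^*\in\Omega$ satisfies (S). Then $u^i\to u^*$ in $L_\infty$, and the following hold.*

*(i) Under the open-loop rule, $\|u^i-u^*\|_\infty=O(1/i)$.*

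*(ii) Under the Armijo rule, either $u^i$ lies in the optimal face for all large $i$, or*

$$\|u^i-u^*\|_\infty\asymp\|u^i-u^*\|_1\asymp J(u^i)-J(u^*)\asymp\Theta_i\asymp\sigma_i\asymp\frac1i .\tag{14}$$

**Proof.** Put $Q(w)=(\tilde Aw,w)$.

*Convergence.* Let $u^*+w$ be stationary. By (6) and Lemma 3.1, $\|w\|_\infty\le C\|w\|_2$. If $\|w\|_2$ is small, Lemma 5.3(ii) gives $\Pi w=0$. Stationarity of both controls and Lemma 3.2 then give

$$0\ge(G(u^*+w)-\mu,w)=Q(w)+o(\|w\|_2^2),$$

so $w=0$ once $\|w\|_2$ is small enough. Thus $u^*$ is isolated in the connected set $\Omega$. Hence $\Omega=\{u^*\}$, and Theorem 4.2(i) gives uniform convergence.

*Rescaling.* Put

$$e^i=u^i-u^*,\qquad d^i=\bar u^i-u^*,\qquad m_i=(\mu,e^i)\ge0.$$

Let $0<\varepsilon\le\frac12$, to be fixed below. Choose $i_0\ge1$ so large that, for $i\ge i_0$,

$$\sigma_i\le\varepsilon,\qquad\|e^i\|_\infty\le\varepsilon,\qquad\|G(u^i)-\mu\|_\infty\le\delta/D,$$

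and every $u$ on the segment $[u^i,u^{i+1}]$ satisfies

$$\|G(u)-\mu-A(u-u^*)\|_\infty\le\varepsilon\|u-u^*\|_\infty.\tag{15}$$

Define $\rho_i=\prod_{j=i_0}^{i-1}(1-\sigma_j)$, $z^i=e^i/\rho_i$ and $\eta_i=\sigma_i/\rho_{i+1}$. Step 5 becomes

$$z^{i+1}=z^i+\eta_id^i .$$

Fix $N>i_0$ and put $M=\max_{i_0\le i\le N}\|z^i\|_\infty$. Until $\varepsilon$ is fixed, all constants are independent of $\varepsilon$, $i_0$ and $N$.

We check condition (a) of Lemma 5.1 for $\tilde A$ and $\mathcal D=\mathcal V-\mathcal V$. The point $u^*(t)$ is a convex combination of the vertices $v$ of $F(t)$. So $d^i(t)$ is a convex combination of the vectors $a=\bar u^i(t)-v\in\mathcal D$. Each of them satisfies

$$\langle G(u^i)(t),a\rangle\le0,\qquad\langle\mu(t),a\rangle\ge0,\qquad\Pi(t)a=0.$$

By (15), $\langle(\tilde Az^i)(t),a\rangle\le D\varepsilon M$. Since $\|\tilde Ad^i\|_\infty\le C$, condition (a) holds for $i_0\le i<N$ with

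$$b_i=C_1(\varepsilon M+\eta_i)\tag{16}$$

and a suitable constant $C_1$. The operator $\tilde A=(R+\lambda\Pi)+K$ has the form required in Lemma 5.2.

*The open-loop rule.* Here

$$\rho_i=\frac{i_0(i_0+1)}{i(i+1)},\qquad\eta_i=\frac{2(i+1)}{i_0(i_0+1)}.$$

Condition (b) holds with $B=b_{N-1}$, so Lemma 5.2 gives

$$M\le C(\|e^{i_0}\|_\infty+\varepsilon M+\eta_{N-1}).$$

Fix $\varepsilon$ with $C\varepsilon\le\frac12$. Then $\|e^N\|_\infty\le\rho_NM\le C(\rho_N+\sigma_{N-1})$, which proves (i).

*The Armijo rule: large steps dissipate energy.* Assume that $m_i>0$ infinitely often, and choose $i_0$ so that also $m_{i_0}>0$. Since $(\mu,d^i)\ge0$, the numbers $\hat m_i=m_i/\rho_i=(\mu,z^i)$ are positive and nondecreasing.

Non-resonance, with $u'=u''=u^*$, says that $u^*$ is not bang-bang. Therefore

$$\|d^i\|_2\ge\|\operatorname{dist}(u^*(\cdot),\mathcal V)\|_2>0.\tag{17}$$

Let $i_0\le i<N$ and $u_\tau=(1-\tau)u^i+\tau u^{i+1}$ for $0\le\tau\le1$. Then $\|u_\tau-u^*\|_\infty\le\rho_iM$, $\|z^i+\tau\eta_id^i\|_\infty\le M$, and

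$$u_\tau-u^*=\rho_i(z^i+\tau\eta_id^i)-\tau\sigma_i\rho_iz^{i+1}.$$

Put $k(\tau)=\rho_i^{-1}(G(u_\tau),d^i-e^i)$. From (15), $\sigma_i\le\varepsilon$ and $\|e^i\|_\infty\le\varepsilon$, we get

$$k(\tau)=\rho_i^{-1}(\mu,d^i)-\hat m_i+(Az^i,d^i)+\tau\eta_i(Ad^i,d^i)+O(\varepsilon M).$$

We may replace $A$ by $\tilde A$ here, because $\Pi d^i=0$. The Armijo inequality (3) reads $\int_0^1k(\tau)\,d\tau\le\alpha k(0)$. Dropping the nonnegative term containing $(\mu,d^i)$, we find

$$2(\tilde Az^i,d^i)\le-\frac{\eta_iQ(d^i)}{1-\alpha}+2\hat m_i+C\varepsilon M .$$

Consequently

$$Q(z^{i+1})-Q(z^i)\le-\frac{\alpha}{1-\alpha}Q(d^i)\,\eta_i^2+C\eta_i(\hat m_N+\varepsilon M).\tag{18}$$

By (17), $Q(d^i)\ge c$. In view of (16) and (18), there are therefore $C_2\ge1$ and $c_0>0$ such that

$$\eta_i\ge C_2(\hat m_N+\varepsilon M)\quad\Longrightarrow\quad Q(z^{i+1})\le Q(z^i)-c_0b_i^2 .$$

All other steps satisfy $b_i\le B$, where $B=C_1(1+C_2)(\hat m_N+\varepsilon M)$. This is condition (b). Lemma 5.2 gives

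$$M\le C(\|e^{i_0}\|_\infty+\hat m_N+\varepsilon M).$$

Now fix $\varepsilon$ with $C\varepsilon\le\frac12$, and then fix $i_0$. Since $\hat m_N\ge m_{i_0}>0$, we have $M\le C\hat m_N$ with $C$ independent of $N$. Multiplying by $\rho_N$ gives

$$\|e^N\|_\infty\le Cm_N\qquad(N>i_0).\tag{19}$$

*The exact order.* Since $m_i\le C\|e^i\|_1$, (19) shows that $\|e^i\|_\infty\asymp\|e^i\|_1\asymp m_i$. By (1),

$$\Delta_i:=J(u^i)-J(u^*)=m_i+O(m_i^2).$$

Also $\Theta_i\ge(G(u^i),e^i)=m_i+O(m_i^2)$, while (2) gives $\Theta_i\le C\|e^i\|_1$. Thus $\Delta_i\asymp\Theta_i\asymp m_i$.

By (5), $\sigma_i\ge c\Delta_i$. Conversely, the identity $\sigma_id^i=e^{i+1}-(1-\sigma_i)e^i$ and (17) give $\sigma_i\le C(\Delta_{i+1}+\Delta_i)\le2C\Delta_i$. Finally, by (3) and (1),

$$\alpha\sigma_i\Theta_i\le\Delta_i-\Delta_{i+1}\le\sigma_i\Theta_i+C\sigma_i^2 .$$

So $\Delta_i-\Delta_{i+1}\asymp\Delta_i^2$. As $\Delta_i\to0$, this gives $\Delta_{i+1}^{-1}-\Delta_i^{-1}\asymp1$. Summation proves (14). ∎

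**Remark 5.1.** We always have $m_{i+1}\ge(1-\sigma_i)m_i$. Hence (14) holds as soon as one iterate after the last unit step lies outside the optimal face. In particular it holds if $\mu\ne0$, $u^0$ takes values in the interior of $U$, and no unit step occurs. Unit steps are impossible when $u^0$ costs less than every bang-bang control.

## 6. Illustrative examples

In these examples the data are understood to be modified outside a large bounded set, so that (A1) and (A2) hold. This does not affect the iteration. Assumptions (A3), (A4) and (S) hold in all three.

**Example 6.1 (resonance can destroy every $L_\infty$ accumulation point).** Let $T=1$, $U=[0,1]^2$, $\dot x=u$, $x(0)=0$, and

$$J(u)=\int_0^1\Big(\tfrac12|u|^2+t(u_1+u_2)\Big)dt-\tfrac12x_1(1)x_2(1).$$

This cost is strongly convex, and its minimizer is the bang-bang control $u^*=0$.

For $u=(1_{[0,a]},0)$ with $0<a\le1$, we have $G(u)(t)=(u_1(t)+t,\ t-a/2)$. Step 3 gives $\bar u=(0,1_{[0,a/2]})$, and

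$$\Theta(u)=a+\tfrac58a^2,\qquad J(u)-J(\bar u)=\tfrac14a+\tfrac38a^2\ge\tfrac14\Theta(u).$$

The unit step is therefore accepted whenever $\alpha\le\frac14$. This includes the value $\alpha=0.2$ recommended in [18].

Start from $u^0\equiv(1,0)$. By symmetry, $u^i$ has $1_{[0,2^{-i}]}$ in alternating components and zero in the other. Thus $\|u^i-u^j\|_\infty\ge1$ for all $i\ne j$.

**Example 6.2 (inside the optimal face there is no rate).** Let $T=1$, $U=[-1,1]$ and $J(u)=\frac12\|u\|_2^2$. Here $u^*=0$, every run is non-resonant, and the optimal face is all of $\mathcal U$.

*For any $\alpha,\beta$ and any sequence $1\ge\varepsilon_0>\varepsilon_1>\cdots$ tending to zero, there is $u^0$ for which the Armijo iterates satisfy $\|u^i\|_\infty\ge\varepsilon_i$ for all $i$.*

To prove this, put

$$\chi(a)=\tfrac14\inf_i\{\varepsilon_i-\varepsilon_{i+1}+(a-\varepsilon_i)^+\},\qquad a\ge0 .$$

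This function is nondecreasing and $\frac14$-Lipschitz, and it vanishes exactly at $0$. Let $C_\alpha=\sqrt2(4+8/\alpha)$. Choose $u^0$ with values in $[0,1]$ such that

$$\Big|\Big\{u^0>\frac{1-a}{1+a}\Big\}\Big|=\big(\chi(a/2)/C_\alpha\big)^2\qquad(0<a\le1).$$

In particular, $\|u^0\|_\infty=1$. Put

$$\rho_i=\prod_{j<i}(1-\sigma_j),\qquad a_i=2\rho_i-1,\qquad S_i=\{\rho_i(1+u^0)>1\},\qquad n_i=\|u^i\|_2.$$

By induction, $u^i=\rho_i(1+u^0)-1$ on $S_i$. So, whenever $a_i>0$, we have $\|u^i\|_\infty\ge a_i$ and $C_\alpha|S_i|^{1/2}=\chi(a_i/2)$.

The numbers $n_i$ decrease, and $|\bar u^i-u^i|\ge1$. Hence $\sigma_i\le2n_i$. Define $v_0=2n_0$ and $v_{i+1}=\max\{v_i-\sigma_i,2n_i\}$. We have $|u^{i+1}|\le\max\{|u^i|-\sigma_i,\sigma_i\}$ almost everywhere, and $|u^{i+1}|\le\sigma_i$ on $S_i\setminus S_{i+1}$. Therefore $|u^i|\le v_i$ outside $S_i$.

Both terms of $Y_i=v_i+8n_i/\alpha$ are nonincreasing, and $\sigma_i\le Y_i$. There are three cases.

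- If $v_i\ge4n_i$, then $v_{i+1}=v_i-\sigma_i$, so $Y_{i+1}\le Y_i-\sigma_i$.
- If $v_i<4n_i$ and $n_i^2\ge2|S_i|$, then $n_i^2\le|S_i|+v_i\|u^i\|_1$ gives $\Theta_i\ge\|u^i\|_1\ge n_i/8$. By (3), $n_i-n_{i+1}\ge\alpha\sigma_i/8$, and again $Y_{i+1}\le Y_i-\sigma_i$.
- Otherwise $Y_{i+1}\le Y_i\le C_\alpha|S_i|^{1/2}$.

We claim that $a_i>0$ and $Y_i\le\chi(a_i)$ for all $i$. This holds for $i=0$, because $n_0^2\le|S_0|$. If it holds for $i$, then $a_{i+1}\ge a_i-2\sigma_i\ge a_i/2$, and the three cases give

$$Y_{i+1}\le\max\{\chi(a_i)-\sigma_i,\ \chi(a_i/2)\}\le\chi(a_{i+1}).$$

This proves the claim, and hence $a_{i+1}\ge a_i-2\chi(a_i)$. The map $a\mapsto a-2\chi(a)$ is increasing, and its value at $\varepsilon_i$ is at least $\varepsilon_{i+1}$. So $a_i\ge\varepsilon_i$ for all $i$, as asserted.

From the same initial control, the open-loop rule has uniform error $O(1/i)$ by Theorem 5.1(i).

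**Example 6.3 (the example of Wong and Teo).** The problem in [18, Section 5] is

$$J(u)=\tfrac32x(3)^2+\tfrac12\int_0^3u^2dt,\qquad\dot x(t)=x(t-1)+u(t),\qquad x=1\text{ on }[-1,0].$$

The method of steps gives $x(3)=\frac{37}6+\int_0^3\varphi u\,dt$. Here $\varphi(t)$ equals $\frac32+\frac12(t-2)^2$, $3-t$ and $1$ on the three successive unit intervals, so that $\int\varphi=\frac{31}6$ and $\int\varphi^2=\frac{319}{30}$. The cost is strongly convex. Its unconstrained minimizer is $-\frac{185}{329}\varphi$, whose uniform norm is about $1.97$.

For the original region $U=[-3,3]$, this minimizer is interior. By Remark 4.2 and Theorem 4.2, the algorithm converges to it uniformly for every $u^0$, $\alpha$ and $\beta$. The open-loop rule has uniform error $O(1/i)$. Since $\mu=0$, we claim no rate for the Armijo rule in this case.

Now take $U=[-\frac32,\frac32]$ and $u^0\equiv-\frac65$. The unconstrained minimizer is inadmissible, so $\mu\ne0$. We have $J(u^0)=\frac1{600}+\frac{54}{25}$, whereas every bang-bang control costs at least $\frac{27}8$. Thus the optimal control is not bang-bang, and no unit step occurs. By Remark 5.1, the Armijo iterates satisfy $\|u^i-u^*\|_\infty\asymp1/i$ for all $\alpha,\beta\in(0,1)$.

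## Appendix

**Proof of Lemma 3.1.** By (A1), $|f^j(t,x,v)|\le C(1+|x|)$ for $v\in U$. Gronwall's inequality, applied to $\max_{0\le\tau\le t}|x(\tau)|$, bounds the states. The adjoint equation is linear, with bounded coefficients, forcing and terminal value. The same argument backward in time therefore bounds $\psi$. The equations then bound $\dot x$ and $\dot\psi$.

For $u,w\in\mathcal U$, let $N_1(t)$ be the maximum of $|x(u)-x(w)|$ over $[0,t]$, and let $N_2(t)$ be the maximum of $|\psi(u)-\psi(w)|$ over $[t,T]$. By (A1) and (A2),

$$N_1(t)\le C\|u-w\|_1+C\int_0^tN_1,\qquad N_2(t)\le C\big(N_1(T)+\|u-w\|_1\big)+C\int_t^TN_2 .$$

Gronwall's inequality proves (i). The argument also applies with any bounded set in place of $U$.

Part (ii) follows from (i), (A1) and the formula

$$\nabla\ell_u(t,v)=\sum_{j:\ t+h_j\le T}\Big[\nabla f_0^j(t,x(u)(t),v)-f_v^j(t,x(u)(t),v)^{\mathsf T}\psi(u)(t+h_j)\Big].$$

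For (iii), let $\mathcal B$ be a closed ball containing all states. By (A1) and the Arzelà–Ascoli theorem, the functions $\nabla f_0^j(t,\cdot,\cdot)$ and $f_v^j(t,\cdot,\cdot)$, $0\le t\le T$, form totally bounded families in the uniform norm on $\mathcal B\times U$. They depend measurably on $t$. So there is a finite measurable partition on whose cells they vary by as little as we wish. Refine it by a partition into short intervals on each of which the index set $\{j:t+h_j\le T\}$ is constant. The formula above and the uniform Lipschitz bound in (i) give (iii). ∎

**Proof of Lemma 3.2.** Evaluate all coefficients along $u^*$, and extend $w$ by zero to negative times. Let $\xi$ and $\zeta$ solve

$$\dot\xi(t)=\sum_j(f_x^j\xi+f_v^jw)(t-h_j),\qquad\xi=0\text{ for }t\le0,$$

$$\dot\zeta(t)=-H_{xx}\xi(t)-H_{xv}w(t)-\sum_jf_x^j(t)^{\mathsf T}\zeta(t+h_j),\qquad\zeta(T)=-g''\xi(T),$$

with $\zeta=0$ for $t>T$. As in the preceding proof, $\|\xi\|_\infty+\|\zeta\|_\infty\le C\|w\|_1$. Define

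$$(Kw)(t)=-H_{vx}\xi(t)-\sum_jf_v^j(t)^{\mathsf T}\zeta(t+h_j).$$

Then $\|Kw\|_\infty\le C\|w\|_1$, and $R=-H_{vv}$ is bounded.

We know that $\|y(u^*+w)-y(u^*)\|_\infty=O(\|w\|_\infty)$. By (A4) and Taylor's formula, $y(u^*+w)-y(u^*)-(\xi,\zeta)$ solves the same linear system, with the terms in $w$ replaced by forcing terms of size $o(\|w\|_\infty)$ and with a terminal error of that size. By Gronwall's inequality it is $o(\|w\|_\infty)$ uniformly. Substitution in the definition of $G$ gives the stated expansion.

In particular, $J$ is twice Fréchet differentiable at $u^*$ on $L_\infty$, with second derivative $(Aw,w')$. This form is therefore symmetric, and by density the bounded operator $A$ is self-adjoint on $L_2$. Finally, (A3) gives $\nabla^2\ell_{u^*}(t,v)\ge\kappa I$ in the interior of $U$, and hence on $U$ by continuity. ∎
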